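# On an exact penalty function with one additional variable and no non-global local minimizers for analytic mixed discrete programming problems with bounded solution sets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear mixed discrete programming; Exact and smooth penalty function; Global solutions; Strict saddle points; Constraint qualifications

**Abstract.** We construct a penalty function for nonlinear mixed discrete programming problems with $C^1$ data and finite discrete sets, assuming that global solutions exist and lie in a known cube. The function has one additional variable $\varepsilon\ge0$, is continuous, and is $C^1$ for $\varepsilon>0$. Each of its values requires the objective and the constraints at no more than 30 points. Suppose that a gradient inequality holds near the global solutions; the Mangasarian–Fromovitz condition at those solutions is enough. Then, for every large penalty parameter $\sigma$, all stationary points with $\varepsilon>0$ are strict saddle points, and every local minimizer represents a feasible local solution whose value is within $4/\sigma$ of the global optimum. For real analytic data no constraint qualification or convexity is needed, and for large $\sigma$ the local minimizers represent exactly the global solutions. Within natural classes of constructions, the additional variable cannot be omitted, and exact global optimality is unattainable for general $C^1$ data. The results are structural and do not give an efficient algorithm.

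## 1. Introduction

Models in engineering design, finance and online advertising often combine continuous decisions with choices from finite lists. One approach to them is branching and cutting. Another is to express discreteness by continuous constraints and apply nonlinear programming [1–3]. Since nonlinear programming methods are local, the value of a continuous formulation depends on what its local minimizers say about the original problem.

An exact penalty function removes the constraints at a finite value of the penalty parameter. Huyer and Neumaier [4] introduced one that has a single additional variable $\varepsilon$ and is smooth for $\varepsilon>0$. If $\Delta$ denotes the sum of squared constraint violations, its simplest form is

$$f+\varepsilon^{-1}\Delta+\sigma\varepsilon. \tag{1.1}$$

Ma and Zhang [5] adapted this idea to the problem

$$\begin{cases}\min & f(x,y)\\ \text{s.t.} & h_l(x,y)=0,\quad l=1,\dots,L_1,\\ & g_\ell(x,y)\le0,\quad \ell=1,\dots,L_2,\\ & x\in\mathbb R^n,\quad y\in D_1\times\dots\times D_m,\end{cases}\tag{P}$$

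where the functions are $C^1$ on $\mathbb R^{n+m}$ and the sets $D_i\subset\mathbb R$ are finite. Their main result concerns local minimizers of the penalty problem that satisfy the linear independence constraint qualification (LICQ). For large $\sigma$, these have $\varepsilon=0$ and give local solutions of (P).

Later work has clarified when exactness holds. Dolgopolik [6] proved that (1.1) is locally or globally exact if and only if the classical nonsmooth penalty function is. He also excluded infeasible stationary points under descent conditions on the constraint violation [7]. Fractional powers of the violation give exactness for subanalytic problems on compact sets [8,9], and semi-algebraic problems on unbounded sets are treated in [10]. Lefebvre and Schmidt [11] obtained finite penalty parameters for nonconvex mixed-integer problems. Horländer, Schmidt and Thürauf [12] recently analysed a continuous formulation of binary variables that preserves constraint qualifications.

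Two limitations remain, and both are inherent in (1.1), whose infimum over $\varepsilon$ is $f+2\sqrt{\sigma\Delta}$.

First, an infeasible strict local minimizer of $\Delta$ produces a local minimizer of (1.1) with $\varepsilon>0$ for all large $\sigma$. A theorem about all local minimizers therefore needs a hypothesis at infeasible points.

Second, local optimality in (P) says nothing about the quality of $y$. When $n=0$, every feasible point is a local solution. The same weakness of the KKT conditions is noted in [12, Remark 4.2].

In this paper we remove both limitations and still add only one variable. We assume that the global solutions exist and lie in a known cube, and we construct a penalty function $F_\sigma$ of $n+m+1$ variables. Each value of $F_\sigma$ uses the data at no more than 30 points, whatever the dimension and the number of constraints. For large $\sigma$ the following statements hold.

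* Suppose that the Mangasarian–Fromovitz condition in $x$ holds at the *global solutions only*. Then every local minimizer has $\varepsilon=0$ and gives a local solution whose value is within $4/\sigma$ of the optimum (Theorem 3.6).
* If, in addition, the optimal value is isolated among the values of the local solutions, the local minimizers give exactly the *global* solutions (Theorem 3.7).
* For real analytic data the last conclusion needs neither hypothesis, and all other stationary points are strict saddle points (Theorem 3.8).

The price is a more elaborate function than (1.1). It is defined by a scalar monotone equation, and it is finite at infeasible points with $\varepsilon=0$. By design, it does not preserve poor local solutions as minimizers.

Other ways of removing non-global minimizers are known. Convex reformulations use measures or an intractable cone [13,14]. Filled functions [15] are built around a previously computed local minimizer. The auxiliary variables of [16,17] remove bad local minima of certain loss functions, but may move them to infinity, as [17] points out. The sublevel sets of $F_\sigma$ are compact modulo its periods, so this does not happen here.

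Our construction borrows three ideas: reduction to one variable along a nearly space-filling curve [18], the drawing of discrete descent paths in a plane, used for lower bounds in [19,20], and dyadic refinement towards a boundary, as in Whitney's extension theorem [21]. What is new is an infinite system of descent paths that comes arbitrarily close to every boundary point, together with a smooth interpolation of it that creates no local minimizers.

Section 2 defines the penalty function and Section 3 proves its exactness properties. Section 4 gives two impossibility results. Section 5 treats search engine advertising, and Section 6 concludes.

## 2. A new exact and smooth penalty function

### 2.1. Continuous formulation

Put $N=n+m\ge1$, $z=(x,y)$, $p_i(y_i)=\prod_{a\in D_i}(y_i-a)$, and

$$\Delta(z)=\sum_l h_l(z)^2+\sum_\ell\max\{0,g_\ell(z)\}^2+\sum_i p_i(y_i)^2 .$$

Then $\Delta$ is $C^1$ and the feasible set of (P) is $S=\{\Delta=0\}$. Let $f^*$ be the optimal value and $S^*$ the set of global solutions. Throughout we make the following assumption.

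**(A)** $S^*$ is nonempty and contained in $(-R,R)^N$, where $R$ is known.

We parametrize the cube $Q=[-R,R]^N$ by

$$Z(\xi)=R(\sin2\pi\xi_1,\dots,\sin2\pi\xi_N),\qquad \xi\in\mathbb R^N .$$

The map $Z$ is a local diffeomorphism wherever $Z(\xi)$ is interior to $Q$. For $\sigma\ge2$ and $\theta\in(0,\frac12]$, set

$$G(z)=f(z)+\sigma\Delta(z)^\theta,\qquad G^*=\min_QG\le f^* .$$

A point $v$ of a set $\Omega$ is called *stationary* for a function $\Psi$ on $\Omega$ if it is isolated in $\Omega$ or

$$\liminf_{\Omega\ni v'\to v}\frac{\Psi(v')-\Psi(v)}{\|v'-v\|}\ge0 .$$

Local minimizers are stationary. At an interior point of differentiability, stationarity means $\nabla\Psi(v)=0$. The stationary points of (P) are those of $f$ on $S$.

A *strict saddle point* is an interior stationary point at which the second derivative along some line exists and is negative. It is not a local minimizer.

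### 2.2. Definition of the penalty function

**Step 1: a family of lines.** Let $M$ be the least even integer with $M\ge\sigma^{3/\theta}$, and put

$$K=M^N,\qquad \gamma=(1,M,\dots,M^{N-1}),\qquad\lambda=\sigma^2K .$$

Write each $\xi$ as $\xi=w+s\gamma$ with $s=\xi_1$, and define

$$\varphi(u)=G(Z(w+u\gamma)),\qquad u\in\mathbb R .$$

We suppress the dependence on $w$. The function $\varphi$ is 1-periodic, and $\varphi(s)=G(Z(\xi))$.

**Step 2: nodes.** For $j=0,1,2,\dots$ put

$$\eta_j=\frac{2^{-j}}K,\quad \delta_j=\frac{2^{-j}}\sigma,\quad \mu_j=10^{-4}\delta_j\eta_j,\quad d_j=\min\{1,2^{K-j}\},\quad A_j=\lambda\sum_{i\ge j}d_i^\theta .$$

All five sequences tend to zero. Let $O_j$ be the set of odd multiples of $\eta_j$. These sets are pairwise disjoint, and they are 1-periodic because $K$ is even. Put

$$\Pi_j=\begin{cases}j/K+\mathbb Z,& j<K,\\ O_{j-K},& j\ge K.\end{cases}$$

Then $\Pi_j\subset\eta_j\mathbb Z$, and consecutive points of $\Pi_j$ are at most $d_j$ apart.

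A *vertex* is a pair $(j,u)$ with $u\in\eta_j\mathbb Z$, and $j$ is its *row*. Each vertex carries two or three *nodes*. Every node has an *anchor* $\hat u$, and nodes of the last two types also have a *label* $b$.

* The *base node* has $\hat u=u$.
* The *row node* has $\hat u=\min\{u'\in\Pi_j:u'\ge u\}$ and $b=j$.
* A *column node* is present if $u\in O_k$ for some $k\ge0$ with $j-K<k<j$. It has $\hat u=u$ and $b=k$.

Since $\hat u-u$ and $1$ are multiples of $\eta_j$, every node satisfies

$$0\le\hat u-u<d_j,\qquad \hat u-u\le1-\eta_j. \tag{2.1}$$

The value of a base node $\nu$ is

$$W_\nu=\varphi(u)+\delta_j. \tag{2.2}$$

The value of a row or column node is

$$W_\nu=\max\Big\{\varphi(\hat u)-A_j,\ \varphi(b/K)+\frac3\sigma\Big\}-\delta_j\Big(1-\frac{\hat u-u}2\Big). \tag{2.3}$$

Rows with large $j$ will lie near $\varepsilon=0$, and the base nodes lead towards that boundary. The nodes whose labels are congruent to $b$ modulo $K$ lead away from the boundary to the trial point $b/K$.

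**Step 3: smoothing the values.** For a node in row $j$, obtain $V_\nu$ from $W_\nu$ by two replacements. Replace $G$ by

$$f+\sigma\big(\Delta+(\mu_j/\sigma)^{1/\theta}\big)^\theta,$$

and replace $\max\{a,a'\}$ by $\mu_j\log(e^{a/\mu_j}+e^{a'/\mu_j})$. Each replacement increases the value by an amount between $0$ and $\mu_j$. Thus $V_\nu$ is a $C^1$ function of $w$, and

$$W_\nu\le V_\nu\le W_\nu+2\mu_j. \tag{2.4}$$

**Step 4: interpolation.** Let $\kappa=4000$ and

$$B(a)=\begin{cases}\exp\big(-\kappa/(9-4a^2)\big),&|a|<3/2,\\0,&|a|\ge3/2.\end{cases}$$

For $\varepsilon>0$ put $t=\log_2(1+1/\varepsilon)-\frac32$, so that $t\in(-\frac32,\infty)$. For a node $\nu$ at $(j,u)$ put

$$\beta_\nu(s,t)=B\Big(\frac{s-u}{\eta_j}\Big)B(t-j),\qquad \mu_\nu=\mu_j .$$

The penalty function $F_\sigma:\mathbb R^N\times[0,\infty)\to\mathbb R$ is defined by $F_\sigma(\xi,0)=G(Z(\xi))$ and, for $\varepsilon>0$, by the equation

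$$\sum_\nu\beta_\nu(s,t)\exp\Big(\frac{F_\sigma(\xi,\varepsilon)-V_\nu}{\mu_\nu}\Big)=1. \tag{2.5}$$

A node is *active* at $(s,t)$ if $\beta_\nu(s,t)>0$.

### 2.3. Basic properties

**Lemma 2.1.** *The function $B$ is $C^\infty$ and has the following properties.*

*(i) $B\le e^{-\kappa/9}$, and $B(a)B(a')\ge e^{-\kappa}$ whenever $|a|,|a'|\le\frac54$.*

*(ii) $B''\ge-\frac\kappa9B$ everywhere, and $B''(a)\ge2\kappa B(a)$ for $|a|\ge\frac14$.*

**Proof.** Smoothness is standard. For $|a|<\frac32$ let $\psi=(9-4a^2)^{-1}$. Then $\psi\ge\frac19$, and $\psi\le\frac4{11}$ for $|a|\le\frac54$. This gives (i).

Differentiation gives

$$B''/B=\kappa\psi^2\big[64a^2\psi(\kappa\psi-2)-8\big].$$

If $|a|\ge\frac14$, the bracket is at least $\frac49\cdot442-8>162$, so $B''/B\ge2\kappa$. If $|a|<\frac14$, then $\psi<\frac4{35}$, so $B''/B\ge-8\kappa\psi^2\ge-\kappa/9$. ∎

**Proposition 2.2.** *The function $F_\sigma$ is well defined and has the following properties.*

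*(i) Each value uses $f$ and $\Delta$ at no more than 30 points, which do not depend on these functions.*

*(ii) It is continuous, and $\mathbb Z^N$-periodic in $\xi$. For $\varepsilon>0$ it is $C^1$, and it is $C^\infty$ in $(s,\varepsilon)$ when $w$ is fixed.*

*(iii) $F_\sigma>G^*$ for $\varepsilon>0$, and $F_\sigma\to+\infty$ uniformly in $\xi$ as $\varepsilon\to\infty$.*

**Proof.** At each $(s,t)$ some node is active. The active nodes lie in at most three consecutive rows, and at no more than three vertices in each row. The sum in (2.5) is locally finite. As a function of the unknown, it increases from $0$ to $\infty$ with positive derivative. Hence the root exists and is unique, and the implicit function theorem gives the smoothness in (ii).

Each active vertex needs the data at the parameter $u$, at the anchor of its row node, and at the trial point of its column node. Each active row also needs $j/K$. This makes at most $9\cdot3+3=30$ points, proving (i).

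An integer translation of $\xi$ translates $s$ by an integer and $w$ by an integer vector. Neither change affects (2.5), so $F_\sigma$ is periodic.

Every term in (2.5) is at most $1$. By Lemma 2.1(i), each node $\nu$ at $(j,u)$ therefore satisfies

$$F_\sigma\le V_\nu+\kappa\mu_j\quad\text{if } |s-u|\le\tfrac54\eta_j \text{ and } |t-j|\le\tfrac54. \tag{2.6}$$

Also $\sum_\nu\beta_\nu\le27e^{-2\kappa/9}<1$, so

$$F_\sigma>V_\nu\ge W_\nu\quad\text{for some active node }\nu. \tag{2.7}$$

Since $\delta_j\le1/\sigma$, formulas (2.2) and (2.3) give $W_\nu>G^*$. Hence $F_\sigma>G^*$ for $\varepsilon>0$. As $\varepsilon\to\infty$, only row $0$ remains active and $B(t)\to0$. Then (2.5) gives $F_\sigma\ge G^*-\mu_0\log(9B(t))\to\infty$. This proves (iii).

Finally let $\varepsilon\to0$, so that the active rows tend to infinity. Every node satisfies $W_\nu\ge\varphi(\hat u)-A_j-\delta_j$, and active nodes have $|\hat u-s|\le\frac32\eta_j+d_j$. Use (2.7) as a lower bound, and (2.6) for a nearest base node as an upper bound. Since $G\circ Z$ is uniformly continuous, $F_\sigma(\cdot,\varepsilon)\to G\circ Z$ uniformly. This proves continuity at $\varepsilon=0$. ∎

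## 3. Exactness properties

### 3.1. Stationary points of the penalty function

Let $\Lambda\ge1$ be a common Lipschitz constant of the periodic functions $f\circ Z$ and $\Delta\circ Z$ for the maximum norm. In this subsection we assume only that $\sigma\ge2\Lambda$.

**Lemma 3.1.** *For every $w$,*

$$|\varphi(u)-\varphi(u')|\le\lambda|u-u'|^\theta\quad(u,u'\in\mathbb R),\qquad \min_{b=0,\dots,K-1}\varphi(b/K)\le G^*+\frac1\sigma .$$

**Proof.** If $d=\|\xi-\xi'\|_\infty\le1$, then

$$|G(Z(\xi))-G(Z(\xi'))|\le\Lambda d+\sigma(\Lambda d)^\theta\le(1+\sigma)\Lambda d^\theta\le\sigma^2d^\theta .$$

By periodicity, the bound $\sigma^2d^\theta$ also holds for $d>1$. Since $\|\gamma\|_\infty\le K$, the first assertion follows.

Let $\xi^*$ minimize $G\circ Z$, and choose $v\in[0,1)^N$ congruent to $\xi^*-w$ modulo $\mathbb Z^N$. Put $b_i=\lfloor Mv_i\rfloor$ and $b=\sum_ib_iM^{N-i}$. The fractional part of the $i$th coordinate of $(b/K)\gamma$ has the base-$M$ expansion $0.b_ib_{i+1}\dots b_N$, so it is within $1/M$ of $v_i$. Hence

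$$\varphi(b/K)\le G^*+\sigma^2M^{-\theta}\le G^*+1/\sigma.\qquad∎$$

**Lemma 3.2.** *For every node $\nu$ at $(j,u)$ there is a node $\nu'$ at one of $(j,u)$, $(j,u+\eta_j)$, $(j\pm1,u)$ such that*

$$V_{\nu'}+\kappa\mu_{\nu'}\le V_\nu .$$

**Proof.** Let $j'$ denote the row of $\nu'$. Since $(\kappa+2)\mu_{j'}\le\frac12\delta_{j'}\eta_{j'}$, it suffices by (2.4) to obtain

$$W_\nu-W_{\nu'}\ge\tfrac12\delta_{j'}\eta_{j'}. \tag{3.1}$$

*Case 1: $\nu$ is a base node.* Take the base node at $(j+1,u)$. The decrease is $\delta_{j+1}$.

*Case 2: $\nu$ is a row node and $u\notin\Pi_j$.* Take the row node at $(j,u+\eta_j)$. It has the same anchor and label, so the decrease is $\frac12\delta_j\eta_j$.

*Case 3: $\nu$ is a row node, $u\in\Pi_j$ and $j<K$.* Here $\varphi(u)=\varphi(j/K)$. Take the base node at the same vertex. The decrease is at least $3/\sigma-2\delta_j\ge\delta_j$.

*Case 4: $\nu$ is a column node, or a row node with $u\in\Pi_j$ and $j\ge K$.* Here $u\in O_k$ for some $k$ with $j-K\le k<j$. The anchor of $\nu$ is $u$, and its label is congruent to $k$ modulo $K$.

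At the vertex $(j-1,u)$, take the column node if $k<j-1$ and the row node if $k=j-1$. This node has label $k$, so the second entry of the maximum in (2.3) is unchanged. Let $\hat u'$ be its anchor. By (2.1) and Lemma 3.1,

$$\varphi(\hat u')-A_{j-1}\le\varphi(u)+\lambda d_{j-1}^\theta-A_{j-1}=\varphi(u)-A_j ,$$

so the first entry does not increase. By (2.1) again, the last term of (2.3) changes from $-\delta_j$ to at most

$$-\tfrac12\delta_{j-1}(1+\eta_{j-1})=-\delta_j-\tfrac12\delta_{j-1}\eta_{j-1}.$$

Thus (3.1) holds in all cases. ∎

**Theorem 3.3.** *If $\sigma\ge2\Lambda$, every stationary point of $F_\sigma$ with $\varepsilon>0$ is a strict saddle point.*

**Proof.** Fix $w$ at its value at the stationary point, and write $\Phi(s,t)$ for $F_\sigma$ as a function of the other two coordinates. At that point $\Phi_s=\Phi_t=0$. Let $\eta$ be the largest $\eta_j$ among the active rows, and consider the constant-coefficient operator

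$$\mathcal L=\eta^2\partial_s^2+\partial_t^2 .$$

Put $E_\nu=\exp((\Phi-V_\nu)/\mu_\nu)$. Applying $\mathcal L$ to (2.5) and using $\Phi_s=\Phi_t=0$ gives

$$\sum_\nu E_\nu\,\mathcal L\beta_\nu+\Big(\sum_\nu\frac{\beta_\nu E_\nu}{\mu_\nu}\Big)\mathcal L\Phi=0. \tag{3.2}$$

Inactive nodes contribute nothing, since all derivatives of $B$ vanish wherever $B$ does. We show that the first sum is positive.

Call a node at $(j,u)$ *central* if $|s-u|<\eta_j/4$ and $|t-j|<1/4$. All central nodes lie at one vertex, so there are at most three. In an active row $1\le(\eta/\eta_j)^2\le16$. Lemma 2.1(ii) therefore gives

$$\mathcal L\beta_\nu\ge\begin{cases}-\frac{17}9\kappa\beta_\nu\ge-2\kappa\beta_\nu,&\nu\text{ central},\\[2pt] \big(2-\frac{16}9\big)\kappa\beta_\nu=\frac29\kappa\beta_\nu,&\text{otherwise}.\end{cases}$$

Let $\nu$ be central, and take $\nu'$ from Lemma 3.2. The location of $\nu'$ ensures that (2.6) applies to it. Hence

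$$\Phi\le V_{\nu'}+\kappa\mu_{\nu'}\le V_\nu,$$

so $E_\nu\le1$. The total contribution $T$ of the central nodes to (2.5) thus satisfies $T\le3e^{-2\kappa/9}<\frac1{10}$. Consequently

$$\sum_\nu E_\nu\,\mathcal L\beta_\nu\ge\tfrac29\kappa(1-T)-2\kappa T>0 .$$

By (3.2), $\mathcal L\Phi<0$, so $\Phi_{ss}<0$ or $\Phi_{tt}<0$. In the first case $F_\sigma$ has a negative second derivative in the direction $(\gamma,0)$. In the second case $\partial_\varepsilon^2F_\sigma=t'(\varepsilon)^2\Phi_{tt}<0$. ∎

**Theorem 3.4.** *If $\sigma\ge2\Lambda$ and $G(Z(\xi))>G^*+4/\sigma$, then $(\xi,0)$ is not stationary for $F_\sigma$.*

**Proof.** Write $\xi=w+s\gamma$. By Lemma 3.1 there is an integer $b$ with $\varphi(b/K)+3/\sigma<\varphi(s)$. For $j\ge K$ with $j\equiv b\pmod K$, choose $u_j\in\Pi_j$ with $|u_j-s|\le d_j$. Put

$$\xi^j=w+u_j\gamma,\qquad\varepsilon_j=(2^{j+3/2}-1)^{-1},$$

so that $t(\varepsilon_j)=j$.

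The row node at $(j,u_j)$ has anchor $u_j$, and Lemma 3.1 gives $\varphi(u_j)-A_j\le\varphi(s)-A_{j+1}$. Apply (2.4) and (2.6) to this node and use $(\kappa+2)\mu_j\le\delta_j$. For all large $j$ of the chosen form,

$$F_\sigma(\xi^j,\varepsilon_j)\le\max\Big\{\varphi(s)-A_{j+1},\ \varphi(b/K)+\frac3\sigma\Big\}=F_\sigma(\xi,0)-A_{j+1}.$$

The distance from $(\xi^j,\varepsilon_j)$ to $(\xi,0)$ is $O(2^{-j})$, whereas $A_{j+1}\ge\lambda2^{\theta(K-j-1)}$. Since $\theta<1$, the difference quotients tend to $-\infty$. ∎

### 3.2. Feasibility and global optimality

By Theorems 3.3 and 3.4, regularity is needed only near the global solutions. We use the following condition.

**(H)** There are $c>0$, $\theta_0\in(0,\frac12]$ and an open set $U\supset S^*$ such that $\|\nabla\Delta\|\ge c\Delta^{1-\theta_0}$ on $U$.

We say that the *Mangasarian–Fromovitz condition in $x$* holds at a feasible point if

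$$\sum_l\alpha_l\nabla_xh_l+\sum_{\ell\text{ active}}\alpha'_\ell\nabla_xg_\ell=0,\qquad\alpha'\ge0,$$

implies $(\alpha,\alpha')=0$. Constraints that depend only on $y$ are omitted from these sums. The condition follows from LICQ with respect to $x$, and it is automatic when $n=0$.

**Lemma 3.5.** *(i) If the Mangasarian–Fromovitz condition in $x$ holds at every point of $S^*$, then (H) holds with $\theta_0=\frac12$.*

*(ii) If the constraint functions are real analytic, then (H) holds with some $\theta_0$.*

**Proof.** Since $S^*$ is compact, it suffices to work near one point $z^*=(x^*,y^*)\in S^*$, in a neighbourhood where $\Delta\le1$.

(i) Write $\Delta=\Delta_0(y)+\Delta_1(x,y)$, where $\Delta_0$ collects the $p_i$ and the constraints that depend only on $y$. Near $z^*$ there are $c_1,C>0$ with

$$\|\nabla_x\Delta_1\|\ge c_1\sqrt{\Delta_1},\qquad\|\nabla_y\Delta_1\|\le C\sqrt{\Delta_1}.$$

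The second inequality is immediate. If the first failed, the vectors of violations divided by $\sqrt{\Delta_1}$ would accumulate at a unit vector $(\alpha,\alpha')$ contradicting the hypothesis.

The roots of each $p_i$ are simple, so $\Delta_0(y)\ge c_0^2\|y-y^*\|^2$ near $y^*$ for some $c_0>0$. First-order expansion of each constraint in $\Delta_0$ gives

$$\langle\nabla\Delta_0(y),y-y^*\rangle=2\Delta_0(y)+o(\|y-y^*\|^2).$$

Near $y^*$ the right side is at least $\Delta_0(y)$, and so $\|\nabla\Delta_0\|\ge c_0\sqrt{\Delta_0}$. Therefore

$$c_1\sqrt{\Delta_1}\le\|\nabla\Delta\|,\qquad c_0\sqrt{\Delta_0}\le(1+C/c_1)\|\nabla\Delta\|,$$

which proves (i).

(ii) The Łojasiewicz gradient inequality [22] states that an analytic function $P$ with $P(z^*)=0$ satisfies $\|\nabla P\|\ge c|P|^{1-\theta_0}$ near $z^*$, for some $c>0$ and $\theta_0\in(0,\frac12]$. Apply it to

$$P_I=\sum_lh_l^2+\sum_{\ell\in I}g_\ell^2+\sum_ip_i^2$$

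for each of the finitely many sets $I$ of inequalities active at $z^*$. At a nearby point $z$, let $I$ be the set of violated inequalities. Then $\Delta(z)=P_I(z)$ and $\nabla\Delta(z)=\nabla P_I(z)$. Taking the smallest constants proves (ii). ∎

**Theorem 3.6.** *Assume (A) and (H). There is $\sigma^*$ such that the following hold for all $\sigma\ge\sigma^*$ and all $\theta\in(0,\theta_0]$.*

*(a) Every stationary point of $F_\sigma$ with $\varepsilon>0$ is a strict saddle point. In particular, every local minimizer has $\varepsilon=0$.*

*(b) If $(\xi,0)$ is stationary, then $Z(\xi)$ is a feasible stationary point of (P) with $f(Z(\xi))\le f^*+4/\sigma$. If $(\xi,0)$ is a local minimizer, then $Z(\xi)$ is also a local solution of (P).*

*(c) $\min F_\sigma=f^*$, and the set of global minimizers is $Z^{-1}(S^*)\times\{0\}$.*

**Proof.** Take $\sigma^*\ge2\Lambda$. Then (a) is Theorem 3.3.

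For (b), we may assume that $U$ lies in the interior of $Q$. Put $C_0=f^*-\min_Qf+4$. As $\sigma\to\infty$, the compact sets

$$Q_\sigma=\{z\in Q:\Delta(z)\le C_0/\sigma,\ f(z)\le f^*+4/\sigma\}$$

decrease to $S^*$. Enlarge $\sigma^*$ so that, for $\sigma\ge\sigma^*$,

$$Q_\sigma\subset U,\qquad\sigma\ge eC_0,\qquad\sigma c\theta_0>\max_Q\|\nabla f\| .$$

None of these requirements involves $\theta$.

Let $(\xi,0)$ be stationary and put $z=Z(\xi)$. Theorem 3.4 gives $G(z)\le G^*+4/\sigma\le f^*+4/\sigma$. Hence

$$f(z)\le f^*+4/\sigma,\qquad\Delta(z)^\theta\le C_0/\sigma\le1/e .$$

In particular $\Delta(z)\le C_0/\sigma$, so $z\in Q_\sigma\subset U$. Since $Z$ is a local diffeomorphism at $\xi$, the point $z$ is stationary for $G$ on $\mathbb R^N$.

Suppose that $\Delta(z)>0$. Then $G$ is differentiable at $z$, and

$$\Delta(z)^{\theta-\theta_0}\ge e^{\theta_0/\theta-1}\ge\theta_0/\theta .$$

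By (H),

$$\|\nabla G(z)\|\ge\sigma\theta c\,\Delta(z)^{\theta-\theta_0}-\|\nabla f(z)\|\ge\sigma c\theta_0-\|\nabla f(z)\|>0,$$

a contradiction. Thus $z\in S$. Since $G=f$ on $S$, stationarity and local minimality pass from $G$ to (P). This proves (b).

By Proposition 2.2(iii), $\min F_\sigma=G^*$, and the minimum is attained only at $\varepsilon=0$. By (b), each minimizer represents a feasible point, so $G^*\ge f^*$. Hence $G^*=f^*$, and (c) follows. ∎

**Theorem 3.7.** *Assume (A) and (H). Suppose that, for some $\rho>0$, no local solution of (P) in $Q$ has its value in $(f^*,f^*+\rho]$. Then, for $\sigma\ge\max\{\sigma^*,4/\rho\}$ and $\theta\in(0,\theta_0]$,*

$$(\xi,\varepsilon)\text{ is a local minimizer of }F_\sigma\iff\varepsilon=0\text{ and }Z(\xi)\text{ is a global solution of (P)}. \tag{3.3}$$

**Proof.** The forward implication follows from Theorem 3.6(a) and (b). The converse follows from Theorem 3.6(c). ∎

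Such a $\rho$ exists if $f$ and the $g_\ell$ are convex in $x$ and the $h_l$ are affine in $x$, because each discrete assignment then contributes at most one local optimal value. This includes all problems with $n=0$. For analytic data, convexity is unnecessary.

**Theorem 3.8.** *Assume (A), let $f$, $h_l$ and $g_\ell$ be real analytic on $\mathbb R^N$, and take $\theta=1/\sigma$. For all sufficiently large $\sigma$, the equivalence (3.3) holds, and every stationary point of $F_\sigma$ is either a global minimizer or a strict saddle point.*

**Proof.** Lemma 3.5(ii) gives (H), and $1/\sigma\le\theta_0$ for large $\sigma$. Let $\Sigma$ be the set of stationary points of (P) in $Q$. By Theorem 3.6, it suffices to show that $f(\Sigma)$ is finite.

We use standard facts about the o-minimal structure $\mathbb R_{\rm an}$ generated by restricted analytic functions [23]. Sets given by first-order formulas in definable data are definable. An infinite definable subset of $\mathbb R$ contains an interval. Definable surjections have definable sections, and definable curves are piecewise $C^1$.

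The definition of $\Sigma$ is a first-order formula in the data restricted to a cube slightly larger than $Q$. So $\Sigma$ and $f(\Sigma)$ are definable. If $f(\Sigma)$ were infinite, there would be a $C^1$ curve $\tau\mapsto z(\tau)\in\Sigma$ on an open interval with $f(z(\tau))=\tau$. The curve lies in $S$, and $f$ decreases at a linear rate along it as $\tau$ decreases. This contradicts the stationarity of its points. ∎

## 4. Necessity of the additional variable and of the tolerance

Both obstructions already occur with one continuous variable and no constraints. In this section $R=1$, $Z(\xi)=\sin2\pi\xi$, and $\sigma$ runs through the integers $\sigma\ge2$.

The function of Section 2 uses a bounded number of evaluation points. They are independent of $f$ and depend continuously on $(\xi,\varepsilon)$ on a dense open set. No construction of this kind works without an additional variable.

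**Proposition 4.1.** *Fix $q$, and suppose that*

$$P_\sigma[f](\xi)=\Psi_\sigma\big(\xi,f(X_{\sigma,1}(\xi)),\dots,f(X_{\sigma,q}(\xi))\big),\qquad\xi\in\mathbb R,$$

*where $\Psi_\sigma$ and $X_{\sigma,i}$ are independent of $f$, and each $X_{\sigma,i}$ is continuous on a dense open set. Then there is a $C^\infty$ function $f$, satisfying (A) and having finitely many stationary points, such that for infinitely many $\sigma$ the set of local minimizers of $P_\sigma[f]$ differs from $Z^{-1}(\operatorname{argmin}f)$.*

**Proof.** By Baire's theorem, choose a point $\xi_0$ at which all the $X_{\sigma,i}$ are continuous and for which $x_0=Z(\xi_0)\in(-1,1)$. Put $f_0(x)=(x-x_0)^2$.

Choose disjoint nondegenerate closed intervals $I_1,\dots,I_{q+1}$ in $(-1,1)\setminus\{x_0\}$. For each $k$, choose a $C^\infty$ function $f_k$ that equals $f_0$ outside $I_k$, has a negative minimum, and has finitely many stationary points.

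If the assertion were false, then for large $\sigma$ the point $\xi_0$ would be a local minimizer of $P_\sigma[f_0]$ but of no $P_\sigma[f_k]$ with $k\ge1$. However, some $I_k$ contains none of the $q$ points $X_{\sigma,i}(\xi_0)$. For this $k$ we have $P_\sigma[f_k]=P_\sigma[f_0]$ near $\xi_0$, a contradiction. ∎

By (2.5), $F_\sigma$ is monotone in $f$, and adding a constant to $f$ adds the same constant to $F_\sigma$. Hence $F_\sigma$ depends continuously on $f$ in the uniform norm. The next result shows that no construction depending continuously on $f$ achieves (3.3) for all $C^1$ data. In particular, the tolerance in Theorem 3.6(b) cannot be replaced by zero.

**Proposition 4.2.** *Suppose that each $f\in C^1[-1,1]$ is assigned continuous functions $P_\sigma[f]$ on $\mathbb R\times[0,\infty)$. Suppose also that each map $f\mapsto P_\sigma[f]$ is continuous from the $C^1$ norm to locally uniform convergence. Then there is an $f$, with all its minimizers in $(-1,1)$, for which (3.3), with $P_\sigma[f]$ in place of $F_\sigma$, fails for infinitely many $\sigma$.*

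**Proof.** Consider the complete metric space

$$\mathcal X=\{f\in C^1[-1,1]:f\ge0,\ f(0)=0,\ f(\pm1)\ge1\}.$$

Let $\mathcal X_k$ consist of those $f$ for which (3.3) holds for all $\sigma\ge k$. Suppose that $\mathcal X=\bigcup_k\mathcal X_k$. By Baire's theorem, some $\mathcal X_k$ is dense in a nonempty open set $\mathcal W\subset\mathcal X$.

Every $f\in\mathcal X$ has $f(0)=f'(0)=0$. A cutoff therefore approximates $f$ in $C^1$ by members of $\mathcal X$ that vanish near $0$. Adding a small nonnegative function supported in that neighbourhood, we obtain $f_1\in\mathcal W$ with an isolated zero $x_1\ne0$.

Choose $\sigma\ge k$ for which (3.3) holds for $f_1$, and choose $\xi_1$ with $Z(\xi_1)=x_1$. The point $(\xi_1,0)$ is isolated among the local minimizers of $P_\sigma[f_1]$, so it is a strict local minimizer.

Take a small closed half-disc $\mathcal B$ centred at $(\xi_1,0)$ such that $Z(\xi)\ne0$ on $\mathcal B$ and $P_\sigma[f_1]$ is larger on the circular boundary than at the centre. This strict inequality persists for all $f$ near $f_1$. For these $f$, the function $P_\sigma[f]$ has a local minimizer in $\mathcal B$.

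For small $\tau>0$, the function $f_1+\tau x^2$ lies in $\mathcal W$ and is positive on the compact set $\{Z(\xi):(\xi,\varepsilon)\in\mathcal B\}$. By density, some $f\in\mathcal X_k$ near $f_1$ is also positive on this set. Its local minimizer in $\mathcal B$ does not represent a global solution, a contradiction. ∎

## 5. Application to search engine advertising problems

Ma and Zhang [5] apply their method to the allocation of advertising positions. In a model of this type, $y_{ik}\in\{0,1\}$ indicates that advertiser $i$ receives position $k$. The search engine maximizes a revenue function subject to

$$\sum_iy_{ik}\le1,\qquad\sum_ky_{ik}\le1,$$

and possibly to further constraints, such as budgets. Assume that the model is feasible and its functions are $C^1$.

Every feasible allocation is a local solution, so local optimality gives no information about revenue. On the other hand, (A) holds with $R=2$, Lemma 3.5(i) applies because $n=0$, and there are finitely many feasible values. Theorem 3.7 with $\theta=\frac12$ shows that, for large $\sigma$, the local minimizers of $F_\sigma$ represent exactly the revenue-maximizing allocations.

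If continuous prices in compact intervals are added and all functions are analytic, Theorem 3.8 gives the same conclusion for allocations and prices jointly.

## 6. Conclusions

For analytic mixed discrete problems whose solutions exist and lie in a known cube, one additional variable and at most 30 evaluations per point yield an exact penalty function whose local minimizers are all global when $\sigma$ is large. For $C^1$ data, regularity at the global solutions alone makes every local minimizer feasible and optimal to within $4/\sigma$.

These results do not lower the worst-case cost of global optimization. A method that uses values of $F_\sigma$ can be simulated with at most 30 times as many evaluations of the original data, so oracle lower bounds still apply. The descent paths constructed here can be extremely narrow, and $\sigma^*$ depends on the problem. We make no claim of numerical efficiency, and we have not determined the least possible number of evaluations.

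## References

[1] S. Lucidi, F. Rinaldi, Exact penalty functions for nonlinear integer programming problems, J. Optim. Theory Appl. 145 (2010) 479–488.

[2] W. Murray, K.-M. Ng, An algorithm for nonlinear optimization problems with binary variables, Comput. Optim. Appl. 47 (2010) 257–288.

[3] C. Yu, K.L. Teo, Y. Bai, An exact penalty function method for nonlinear mixed discrete programming problems, Optim. Lett. 7 (2013) 23–38.

[4] W. Huyer, A. Neumaier, A new exact penalty function, SIAM J. Optim. 13 (2003) 1141–1158.

[5] C. Ma, L. Zhang, On an exact penalty function method for nonlinear mixed discrete programming problems and its applications in search engine advertising problems, Appl. Math. Comput. 271 (2015) 642–656.

[6] M.V. Dolgopolik, Smooth exact penalty functions II: a reduction to standard exact penalty functions, arXiv:1801.07769.

[7] M.V. Dolgopolik, A unifying theory of exactness of linear penalty functions, arXiv:1802.00404; Part II: parametric penalty functions, arXiv:1807.05570.

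[8] J. Warga, A necessary and sufficient condition for a constrained minimum, SIAM J. Optim. 2 (1992) 665–667.

[9] Z.-Q. Luo, J.-S. Pang, D. Ralph, Mathematical Programs with Equilibrium Constraints, Cambridge University Press, 1996.

[10] L. Jiao, T.-S. Pham, N.V. Tuyen, Exact penalty functions in optimization with unbounded constraint sets, arXiv:2507.03424.

[11] H. Lefebvre, M. Schmidt, Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization, Optimization Online, 2024.

[12] A. Horländer, M. Schmidt, J. Thürauf, A continuous reformulation for MBNLPs satisfying constraint qualifications, arXiv:2612.14888.

[13] J.B. Lasserre, Global optimization with polynomials and the problem of moments, SIAM J. Optim. 11 (2001) 796–817.

[14] S. Burer, On the copositive representation of binary and continuous nonconvex quadratic programs, Math. Program. 120 (2009) 479–495.

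[15] R. Ge, A filled function method for finding a global minimizer of a function of several variables, Math. Program. 46 (1990) 191–204.

[16] S. Liang, R. Sun, J.D. Lee, R. Srikant, Adding one neuron can eliminate all bad local minima, Advances in Neural Information Processing Systems 31, 2018.

[17] J. Sohl-Dickstein, K. Kawaguchi, Eliminating all bad local minima from loss landscapes without even adding an extra unit, arXiv:1901.03909.

[18] R.G. Strongin, Ya.D. Sergeyev, Global Optimization with Non-Convex Constraints, Kluwer, 2000.

[19] S.A. Vavasis, Black-box complexity of local minimization, SIAM J. Optim. 3 (1993) 60–80.

[20] P. Hubáček, E. Yogev, Hardness of continuous local search: query complexity and cryptographic lower bounds, SIAM J. Comput. 49 (2020) 1128–1172.

[21] H. Whitney, Analytic extensions of differentiable functions defined in closed sets, Trans. Amer. Math. Soc. 36 (1934) 63–89.

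[22] S. Łojasiewicz, Ensembles semi-analytiques, IHES lecture notes, 1965.

[23] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.
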